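\documentclass[10pt]{article}
\usepackage[british]{babel}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}

\title{Extremal dependence from staggered records:\\ sharp bounds and nearly minimax estimation without complete rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

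\begin{document}
\maketitle

\begin{abstract}
When the stations of a network open and close at different dates, there may be no year in which all of them were recorded. We study what such records reveal about the Pickands dependence function. The copula is assumed to be an extreme value copula, the margins are continuous and unknown, and the record periods are intervals that do not depend on the values. We give a dual formula for the exact range of values compatible with the records. The difficulty of estimating this range is governed by the largest number $s$ of stations shared by two successive configurations of the network. If the observable spectral measures are supported away from the boundary of the simplex and have densities with $\beta$ integrable derivatives, the minimax rate is $n^{-\beta/(2\beta+s-1)}$ up to a factor $\log n$, for any fixed number of stations. For $s=1$ the rate is exactly $n^{-1/2}$ and no density is needed. The support condition can be replaced by moment conditions, satisfied by nondegenerate H\"usler--Reiss models, at an arbitrarily small cost in the exponent. We also construct a confidence interval that is valid for every extreme value copula and attains these rates on the same classes when $\beta\le s-1$.

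\smallskip
\noindent MSC2020 subject classifications: 62D10, 62G05, 62G15, 62G32, 62C20.
\end{abstract}

\section{Introduction}

Rain gauges are installed, moved and closed over the decades. The larger a group of stations, the shorter the period common to their records, and for a large group this period is often empty. The risk of an extreme event somewhere in a region nevertheless depends on the joint behaviour of the whole group. Boulin, Di Bernardino, Lalo\"e and Toulemonde \cite{BDLT}, building on the hybrid copula estimator of \cite{Segers}, estimate each margin from its full record and the dependence from the complete rows. In their study of Canadian rainfall, the lack of common years ruled out clusters of thirteen stations, as well as six of the thirteen clusters of seven stations. This paper asks what can be learned when no complete row exists, and how fast.

Let $\X=(X_1,\dots,X_d)$ have margins $F_1,\dots,F_d$ and an extreme value copula $\exp\{-\ell(-\log u_1,\dots,-\log u_d)\}$. The stable tail dependence function can be written
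\begin{equation}\label{eq:spectral}
\ell(x)=\int_{\Delta^{d-1}}\max_j x_jy_j\,H(dy),\qquad \int_{\Delta^{d-1}} y_j\,H(dy)=1,\quad j=1,\dots,d,
\end{equation}
for a unique measure $H$ on the unit simplex, the \emph{spectral measure}. Every measure satisfying these moment constraints defines an extreme value copula. The \emph{Pickands dependence function} $A=A_H$ is the restriction of $\ell$ to $\Delta^{d-1}$, and the \emph{extremal coefficient} is $\theta=d\,A(1/d,\dots,1/d)$. The $\w$-madogram \cite{Naveau,Marcon} equals
\begin{equation}\label{eq:mado}
\nu(\w)=\frac{A(\w)}{1+A(\w)}-\frac1d\sum_{j=1}^d\frac{w_j}{1+w_j},
\end{equation}
so bounds and rates for $A$ carry over to $\nu$.

Without complete rows, the data identify only some overlapping margins of the copula. For two overlapping margins of a general distribution, the resulting ambiguity is described by conditional Fr\'echet bounds \cite{Rusch,RM}; see \cite{EP} for larger systems, and \cite{Pairwise} for a recent study under log-concavity. These works do not impose max-stability. In extreme value theory, sharp bounds are known when finitely many extremal coefficients are prescribed; see \cite{ST,SS,YSC} and \cite[Section 5.4]{HRBS}. Records identify entire marginal spectral measures, which carry more information than these coefficients. Extremal graphical models \cite{EH,HES} select one completion of the margins by a conditional independence assumption, which staggered records cannot check. For covariate-assisted bounds in causal inference, \cite{JLS} obtained confidence limits from estimated dual variables. We know of no earlier rate of estimation for the sharp bounds in the max-stable problem.

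\paragraph{Main results}
Suppose that each station operates during one interval of time. Theorem \ref{th:dual} gives the exact range $[A^-(\w),A^+(\w)]$ of the Pickands function, for every extreme value copula. Theorems \ref{th:upper} and \ref{th:lower} are the main contribution. Under a smoothness condition of order $\beta$ and a bound on the ratios of spectral coordinates, the minimax rate for this range is
\[
n^{-\beta/(2\beta+s-1)},
\]
up to a factor $\log n$ when $s\ge2$. Here $s$ is the largest number of stations shared by two successive configurations. Neither the size of the network nor that of the configurations enters the exponent, and the rate is attained by a function of the ranks. Although the bounds involve conditioning on $s$ continuous variables, homogeneity removes one of them. In particular, for $s=1$ the rate is parametric without any smoothness, whereas for $s\ge2$ no estimator is uniformly consistent without it. Theorem \ref{th:ci} gives a confidence interval whose coverage needs neither of the two conditions.

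Several ideas are borrowed. The dual formula combines Kantorovich duality with dynamic programming, a familiar tool in multimarginal transport \cite{ABA}. That low-dimensional dual variables yield faster rates is the principle of \cite{HSM}. Our inversion formula for the spectral measure rests on the hitting scenarios of \cite{DEM} and on a decomposition that is due to \cite{GKR} in dimension two. The lower bound uses the moment matching method of \cite{LNS,CL}.

\paragraph{Notations}
We write $\|y\|=\sum_jy_j$ for $y\in\R_+^S$, and $\Delta_S$ for the unit simplex of $\R_+^S$. Subvectors are denoted by $y_T$. \emph{Homogeneous} means positively homogeneous of order one and zero at the origin. We abbreviate $H(\varphi)=\int\varphi\,dH$. The spectral measure $H_S$ of $\X_S$ satisfies $H_S(\varphi)=\int\varphi(y_S)H(dy)$ for homogeneous $\varphi$. We put
\[
\rho(y)=\max_jy_j/\min_jy_j,
\]
with $\rho(y)=\infty$ if a coordinate vanishes. After choosing a reference index $j_0\in S$, the log-ratios $z(y)=(\log(y_j/y_{j_0}))_{j\ne j_0}$ identify the interior of $\Delta_S$ with $\R^{|S|-1}$. We use this identification for functions and for measures. The norm $\|p\|_{\beta,1}$ is the sum of the $L^1$ norms of the weak derivatives of $p$ of order at most $\beta$.

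Section \ref{sec:theory} presents the bounds, the estimator and its properties. Section \ref{sec:examples} works out some models, and Section \ref{sec:concl} discusses the limits of the results. Proofs are collected in Appendix \ref{sec:proofs}.

\section{Nonparametric estimation of the Pickands function with staggered records}\label{sec:theory}

We call \emph{epoch} a period during which a maximal set of stations is in operation. Let $S_1,\dots,S_m$ be these sets in chronological order, with $m\ge2$.

\begin{assumption}\label{as:data}
The vector $\X$ has continuous margins and an extreme value copula. For each $k$ we observe $2n$ independent copies of $\X_{S_k}$, and the $m$ samples are independent.
\end{assumption}

\begin{assumption}\label{as:design}
For each station $j$, the set $\{k:j\in S_k\}$ is a nonempty interval. No $S_k$ is contained in another, and $T_k=S_k\cap S_{k+1}$ is nonempty for $1\le k<m$.
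\end{assumption}

These assumptions are in force unless stated otherwise, and the design $(S_1,\dots,S_m)$ is fixed. We set
\[
s=\max_{k<m}|T_k|,\qquad H_k=H_{S_k}.
\]
Assumption \ref{as:design} implies that
\begin{equation}\label{eq:sep}
(S_1\cup\dots\cup S_k)\cap(S_{k+1}\cup\dots\cup S_m)=T_k.
\end{equation}

\begin{remark}
Unequal sample sizes of order $n$, and $O(n)$ further rows showing only part of some $S_k$, affect only the constants below. Sporadic gaps are therefore allowed if they occur completely at random and leave a positive fraction of each epoch intact.
\end{remark}

The law of the data determines, and is determined by, $F_1,\dots,F_d$ and $H_1,\dots,H_m$.

\begin{definition}
Let $\cG$ be the set of spectral measures $G$ on $\Delta^{d-1}$ with $G_{S_k}=H_k$ for all $k$. The sharp bounds are
\[
A^-(\w)=\min_{G\in\cG}A_G(\w),\qquad A^+(\w)=\max_{G\in\cG}A_G(\w),\qquad \theta^\pm=d\,A^\pm(1/d,\dots,1/d).
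\]
\end{definition}

Since $\cG$ is convex and weakly compact, $[A^-(\w),A^+(\w)]$ is exactly the set of values compatible with the law of the data. To treat both ends together, we write $\Lambda_\sigma(\w)=\min_{G\in\cG}\sigma A_G(\w)$ for $\sigma=\pm1$. Thus $A^-=\Lambda_{+1}$ and $A^+=-\Lambda_{-1}$.

Let $\cV$ be the set of sequences $V=(V_1,\dots,V_{m-1})$ of homogeneous Borel functions $V_k:\R_+^{T_k}\times\R_+\to\R$ such that
\[
V_k(t,0)=0,\qquad |V_k(t,r)-V_k(t,r')|\le|r-r'|.
\]
The variable $r$ stands for the largest weighted value met so far. Put $V_m(\cdot,r)=\sigma r$ and $c_k(y)=\max_{j\in S_k}w_jy_j$. Define functions on $\R_+^{S_k}$ by $\varphi_1^V(y)=V_1(y_{T_1},c_1(y))$ and
\begin{equation}\label{eq:phi}
\varphi_k^V(y)=\inf_{r\ge0}\big\{V_k\big(y_{T_k},r\vee c_k(y)\big)-V_{k-1}\big(y_{T_{k-1}},r\big)\big\},\qquad 2\le k\le m.
\end{equation}

\begin{theorem}\label{th:dual}
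For every extreme value copula, every $\w\in\Delta^{d-1}$ and $\sigma=\pm1$,
\[
\Lambda_\sigma(\w)=\sup\Big\{\sum_{k=1}^mH_k(\varphi_k^V):\ V\in\cV,\ V_1(0,1)\le\dots\le V_{m-1}(0,1)\le\sigma\Big\}.
\]
Moreover $A^+\le a\,A^-$, where $a$ is the largest number of stations of which no two are observed together. For each design, the factor $a$ is attained by some copula and some $\w$.
\end{theorem}

With two epochs the optimisation can be carried out explicitly.

\begin{proposition}\label{pr:two}
Let $m=2$ and $T=T_1$, and suppose that $H_1$ and $H_2$ give no mass to $\{y_T=0\}$. Under the measure $\|y_T\|H_k(dy)$, let $\bar F_k(r\mid t)$ be the conditional probability that $c_k(y)>r\|y_T\|$ given $y_T/\|y_T\|=t$. Then
\begin{align*}
A^-(\w)&=\int\!\!\int_0^\infty\max\{\bar F_1(r\mid t),\bar F_2(r\mid t)\}\,dr\,H_T(dt),\\
A^+(\w)&=\int\!\!\int_0^\infty\min\{1,\bar F_1(r\mid t)+\bar F_2(r\mid t)\}\,dr\,H_T(dt).
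\end{align*}
\end{proposition}

To use Theorem \ref{th:dual}, we must integrate irregular functions against $H_k$. The data are not draws from $H_k$, since the maxima in a row may come from several storms. The next identity cancels, on average, all rows but those produced by a single storm. Fix a $C^\infty$ function $Q$ supported in $[1,2]$ such that
\begin{equation}\label{eq:Q}
\int Q(t)\,t^{i-1}e^{-t}\,dt=\mathbf 1_{\{i=1\}},\qquad i=1,\dots,d.
\end{equation}
It exists because the functions $t^{i-1}e^{-t}$ are linearly independent on $(1,2)$.

\begin{proposition}\label{pr:inv}
Let $S\subset\{1,\dots,d\}$, $\Z=(-1/\log F_j(X_j))_{j\in S}$ and $\Gamma=-\log F_S(\X_S)$, where $F_S$ is the distribution function of $\X_S$. Put $g=\|\Z\|\,\Gamma\,Q(\Gamma)$. For every extreme value copula and every bounded Borel function $\psi$ with compact support in $\R^{|S|-1}$,
\[
\E\big[g\,\psi(z(\Z))\big]=\int\psi\,dH_S.
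\]
\end{proposition}

The estimator depends on an integer $\beta\ge1$, a bandwidth $h\in(0,1]$ and a truncation level $B\ge2$. In each epoch, let $K$ be a $C^\infty$ kernel supported in $[-1,1]^{|S_k|-1}$, with integral one and vanishing moments of orders $1,\dots,\beta-1$. Write $K_h=h^{1-|S_k|}K(\cdot/h)$. Let $\varphi_k^{V,B}$ be defined like $\varphi_k^V$, with the infimum in \eqref{eq:phi} restricted to $r\le B^m\|y\|$. On $\Delta_{S_k}$, set
\begin{equation}\label{eq:f}
f_k^V=\chi\cdot(\varphi_k^{V,B}+D),\qquad \chi=\min\{1,(2-2\rho/B)_+\},\qquad D=dmB^m.
\end{equation}

\begin{definition}\label{def:est}
In epoch $k$, let $\hat F_k$ be the empirical distribution function of the first $n$ rows, and $\hat F_{k,j}$ its margins. For the other rows $\X_1,\dots,\X_n$, put
\[
\hat Z_{i,j}=-1/\log\hat F_{k,j}(X_{i,j}),\qquad \hat\Gamma_i=-\log\hat F_k(\X_i),\qquad \hat g_i=\|\hat\Z_i\|\,\hat\Gamma_i\,Q(\hat\Gamma_i),
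\]
and
\begin{equation}\label{eq:phat}
\hat p_k(v)=\frac1n\sum_{i=1}^n\hat g_i\,K_h\big(v-z(\hat\Z_i)\big).
\end{equation}
A row contributes zero if one of the empirical distribution functions takes the value $0$ or $1$ at it. The estimators of the sharp bounds are $\hat A^-=\hat\Lambda_{+1}$ and $\hat A^+=-\hat\Lambda_{-1}$, where
\[
\hat\Lambda_\sigma(\w)=\sup_{V\in\cV}\hat J(V),\qquad \hat J(V)=\sum_{k=1}^m\Big\{\int f_k^V\hat p_k-D|S_k|\Big\}.
\]
\end{definition}

These estimators depend on the data only through the ranks. For rates of convergence we need conditions on the observable margins. Nothing further is required of the joint law.

\begin{assumption}\label{as:class}
For some $\kappa\in[1,\infty]$ and $M\ge1$, and for every $k$:
\begin{enumerate}[label=\arabic*.]
\item $\|\rho\|_{L^\kappa(H_k)}\le M$;
\item if $s\ge2$, then $H_k$ has a density $p_k$ on $\R^{|S_k|-1}$ with $\|p_k\|_{\beta,1}\le M$.
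\end{enumerate}
\end{assumption}

Let $\cP(\beta,\kappa,M)$ be the class of laws satisfying Assumptions \ref{as:data} and \ref{as:class}. When $s=1$ this class does not depend on $\beta$, and we take $\beta=1$. Set
\[
\gamma=\frac{\beta}{2\beta+s-1}.
\]

\begin{theorem}[\textbf{Upper bound}]\label{th:upper}
Take $h=n^{-1/(2\beta+s-1)}$, and let
\[
\mathcal E_n=\sup_{\w\in\Delta^{d-1}}\big\{|\hat A^-(\w)-A^-(\w)|+|\hat A^+(\w)-A^+(\w)|\big\}.
\]
\begin{enumerate}[label=(\roman*)]
\item With $B=2M$, we have $\sup_{\cP(\beta,\infty,M)}\E\,\mathcal E_n\le Cn^{-\gamma}$.
\item For every $\varepsilon>0$ there are $\kappa<\infty$ and $\eta>0$, depending only on $\varepsilon$ and the design, such that with $B=2n^\eta$ we have $\sup_{\cP(\beta,\kappa,M)}\E\,\mathcal E_n\le Cn^{-\gamma+\varepsilon}$.
\end{enumerate}
The constants do not depend on $n$.
\end{theorem}

The exponent cannot be improved for any design, even for the extremal coefficient alone and even if the margins are known.

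\begin{theorem}[\textbf{Lower bound}]\label{th:lower}
There are $M_0$ and $c>0$, depending on $\beta$ and the design, such that for $M\ge M_0$ and all large $n$,
\[
\inf_{\hat\theta}\ \sup_{\cP(\beta,\infty,M)}\E|\hat\theta-\theta^-|\ge
\begin{cases}c\,n^{-1/2},&s=1,\\ c\,n^{-\gamma}/\log n,&s\ge2.\end{cases}
\]
The infimum is over all estimators. If $s\ge2$ and Assumption \ref{as:class}.2 is dropped, this minimax risk does not tend to zero.
\end{theorem}

As $\cP(\beta,\infty,M)\subset\cP(\beta,\kappa,dM)$, the lower bound also applies to finite $\kappa$. Its last assertion shows that the bounds cannot be located uniformly without regularity. They can, however, always be enclosed.

\begin{theorem}[\textbf{Confidence intervals}]\label{th:ci}
Fix $\w$, $\beta$ and $\alpha\in(0,1)$. For every $B\ge2$ and $n\ge n_0(\alpha)$, there are rank statistics $L_n$ and $U_n$ such that, for every extreme value copula,
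\[
\P\big\{L_n\le A^-(\w)\le A(\w)\le A^+(\w)\le U_n\big\}\ge1-\alpha.
\]
With $B=2M$, they satisfy
\[
\sup_{\cP(\beta,\infty,M)}\E\big\{|L_n-A^-(\w)|+|U_n-A^+(\w)|\big\}\le Cn^{-\min(\gamma,1/3)}.
\]
With $B$ and $\kappa$ as in Theorem \ref{th:upper}(ii), the same bound holds on $\cP(\beta,\kappa,M)$ with an extra factor $n^\varepsilon$.
\end{theorem}

We have $\gamma\le1/3$ exactly when $\beta\le s-1$. In that range, validity over all extreme value copulas costs nothing in the exponent.

Finally, the sharp bounds can be recovered for each fixed law and any pattern of missing data, although without a rate. Let $\hat\nu_k$ be the rank-based madogram of the $k$th sample \cite{Marcon,BDLT}. Let $\hat\cG_n$ be the set of spectral measures $G$ such that, for each $k$, the madogram of $G_{S_k}$ is within $n^{-1/2}\log n$ of $\hat\nu_k$ in supremum norm.

\begin{proposition}[\textbf{Strong consistency}]\label{pr:cons}
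Let $S_1,\dots,S_m$ be any sets covering $\{1,\dots,d\}$. Under Assumption \ref{as:data} alone, almost surely $\cG\subset\hat\cG_n$ for all large $n$, and the minimum and maximum of $A_G(\w)$ over $\hat\cG_n$ converge to $A^-(\w)$ and $A^+(\w)$ uniformly in $\w$.
\end{proposition}

\section{Examples}\label{sec:examples}

A random vector $\mathbf Y\ge0$ with unit means defines a spectral measure by $H(\varphi)=\E\varphi(\mathbf Y)$ for homogeneous $\varphi$. We describe models in this way.

\begin{enumerate}[label=\textbf{M\arabic*},leftmargin=*]
\item \textbf{A replaced gauge.} Let $S_1=\{1,2\}$ and $S_2=\{2,3\}$. Suppose that both observed pairs follow H\"usler--Reiss models, so that $Y_2=1$ while $Y_1$ and $Y_3$ are lognormal with log-standard deviations $\lambda$ and $\lambda'$. By Proposition \ref{pr:two}, $A^-$ and $A^+$ are the Pickands functions of
\[
\big(e^{\lambda N-\lambda^2/2},\ 1,\ e^{\lambda'N-\lambda'^2/2}\big)\quad\text{and}\quad\big(e^{\lambda N-\lambda^2/2},\ 1,\ e^{-\lambda'N-\lambda'^2/2}\big),
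\]
where $N$ is standard normal with distribution function $\Phi$. The extremal coefficient of the unobserved pair $\{1,3\}$ therefore ranges over
\[
\big[\,2\Phi(|\lambda-\lambda'|/2),\ 2\Phi((\lambda+\lambda')/2)\,\big].
\]
For $\lambda=1$ and $\lambda'=2$ this is about $[1.38,1.87]$. The two observed extremal coefficients alone give only $[1.30,2]$.

\item \textbf{H\"usler--Reiss networks.} Suppose that each $\X_{S_k}$ follows a nondegenerate H\"usler--Reiss model. Then $p_k$ is a finite sum of Gaussian densities, so for every $\beta$ and every finite $\kappa$, Assumption \ref{as:class} holds with some $M$. Taking $\beta$ large in Theorem \ref{th:upper}(ii) gives the rate $n^{-1/2+\varepsilon}$ for any $\varepsilon>0$ and any design satisfying Assumption \ref{as:design}. The estimator makes no use of the parametric form.

\item \textbf{Mass near the boundary.} Some condition like Assumption \ref{as:class}.1 is needed even for $s=1$. Take the design of \textbf{M1} and $Y_2=1$. Let $Y_1$ equal $1/\epsilon$ with probability $\epsilon$, and $0$ otherwise, and define $Y_3$ likewise with $\epsilon'$. Proposition \ref{pr:two} gives $\theta^-=2-\epsilon$ if $\epsilon'=\epsilon$, and $\theta^-=3-2\epsilon$ if $\epsilon'=\epsilon^2$. On the unit Fr\'echet scale the first pair is $(Z,\epsilon Z\vee(1-\epsilon)Z')$, with $Z$ and $Z'$ independent. Its law tends to independence in total variation as $\epsilon\to0$, and so does that of the second pair. Hence no estimator of $\theta^-$ is uniformly consistent over all extreme value copulas.
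\end{enumerate}

\section{Conclusions}\label{sec:concl}

Staggered records confine the Pickands function to an interval, which Theorem \ref{th:dual} describes. Under Assumption \ref{as:class} with bounded ratios, the minimax exponent for this interval depends on the network only through the largest overlap between successive epochs.

Some questions remain. For $s\ge2$, a factor $\log n$ separates the upper and lower bounds. Our constants grow quickly with $d$ and $m$, and we have not studied finite-sample performance. The weights $\hat g_i$ take both signs, so $\hat J$ need not be concave, and we give no efficient algorithm for maximising it. An inexact maximiser does not affect the coverage in Theorem \ref{th:ci}. We do not know the optimal rate when $\rho$ has few moments, as in the logistic model, or when the spectral measure charges the boundary. Nor do we know it for cyclic patterns, such as three stations observed only in pairs. Proposition \ref{pr:cons} still applies in all these cases.

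\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs of main results}

We write $c_\w(y)=\max_jw_jy_j$. The notation $x\lesssim x'$ means $x\le CB^{C'}x'$. Here $C'$ depends only on the design, and $C$ depends only on the design, $Q$ and the kernel, and also on $\beta$ and $M$ where Assumption \ref{as:class}.2 is invoked. Since $\hat p_k$ is bounded and $L^1$ is separable, the supremum defining $\hat\Lambda_\sigma$ can be taken over a countable set. Other suprema are understood with outer expectations if necessary.

\begin{proof}[Proof of Theorem \ref{th:dual}]
Let $V$ be as in the statement. The condition on the values $V_k(0,1)$ says exactly that $\varphi_k^V(0)=0$ for all $k$, so $\varphi_k^V$ is homogeneous. It is Borel, since $r$ may be taken rational, and the choice $r=0$ shows that $\varphi_k^V\le c_k$. For $y\in\R_+^d$ put $r_k=\max_{i\le k}c_i(y)$. Choosing $r=r_{k-1}$ in \eqref{eq:phi} gives a telescoping sum:
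\begin{equation}\label{eq:tele}
\sum_k\varphi_k^V(y_{S_k})\le V_m(\cdot,r_m)=\sigma c_\w(y).
\end{equation}
Integrating against $G\in\cG$ shows that the supremum is at most $\Lambda_\sigma(\w)$.

For the converse, let $\mathcal U\subset C(\Delta^{d-1})$ be the space of sums $u=\sum_ku_k(y_{S_k})$ with each $u_k$ continuous and homogeneous. It contains the constant $1=\sum_jy_j$. The functional
\[
\pi(f)=\inf\{H(u):u\in\mathcal U,\ u\ge f\}
\]
is finite and sublinear on $C(\Delta^{d-1})$. By the Hahn--Banach theorem, there is a linear functional $G\le\pi$ with $G(-\sigma c_\w)=\pi(-\sigma c_\w)$. It is positive and agrees with $H$ on $\mathcal U$, so it belongs to $\cG$. Thus
\[
\Lambda_\sigma(\w)\le\sup\Big\{\sum_kH_k(u_k):\ \sum_ku_k\le\sigma c_\w\Big\}.
\]
Fix such $u_1,\dots,u_m$. Put $W_m(\cdot,r)=\sigma r$ and, for $1\le k<m$,
\[
W_k(t,r)=\inf\Big\{\sigma\big(r\vee\max_{i>k}c_i(y)\big)-\sum_{i>k}u_i(y_{S_i}):\ y\in\R_+^{S_{k+1}\cup\dots\cup S_m},\ y_{T_k}=t\Big\}.
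\]
Extend any such $y$ by zeros to $\R_+^d$. When $r=0$, the expression in braces is at least $\sum_{i\le k}u_i(y_{S_i})$, which by \eqref{eq:sep} depends only on $t$. Choosing $y=0$ outside $T_k$ gives an upper bound. Hence $W_k^0(t)=W_k(t,0)$ is $O(\|t\|)$. It follows that $W_k$ is finite, homogeneous, upper semicontinuous and $1$-Lipschitz in $r$. So $V_k=W_k-W_k^0$ defines an element of $\cV$.

By \eqref{eq:sep}, a vector $y\in\R_+^{S_k}$ can be joined to any continuation of $y_{T_k}$. Therefore
\[
u_1(y)\le W_1(y_{T_1},c_1(y)),\qquad u_k(y)\le W_k(y_{T_k},r\vee c_k(y))-W_{k-1}(y_{T_{k-1}},r)\quad(k\ge2).
\]
With $W_0^0=W_m^0=0$, this reads $\varphi_k^V\ge u_k+W_{k-1}^0-W_k^0$. At $y=0$ it gives the condition on the values $V_k(0,1)$. The integrals of $W_k^0$ under $H_k$ and $H_{k+1}$ both equal $H_{T_k}(W_k^0)$, so $\sum_kH_k(\varphi_k^V)\ge\sum_kH_k(u_k)$. This proves the formula.

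A finite family of intervals with at most $a$ pairwise disjoint members is pierced by $a$ points: take the smallest right endpoint, remove the intervals containing it, and repeat. Hence $a$ of the sets $S_k$ cover all stations, and
\[
A^+(\w)\le a\max_kH_k(c_k)\le a\,A^-(\w).
\]
For equality, take the independence copula and $\w$ uniform on $a$ stations of which no two are observed together. Making these stations comonotone changes no $H_k$, so $A^+(\w)=1$ and $A^-(\w)=1/a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:two}]
No $G\in\cG$ charges $\{y_T=0\}$, so we may normalise by $\|y_T\|$ instead of $\|y\|$. The elements of $\cG$ then correspond to the couplings, conditionally on $t$, of the prescribed laws of $y_{S_1}/\|y_T\|$ and $y_{S_2}/\|y_T\|$. With $R_k=c_k(y)/\|y_T\|$,
\[
A_G(\w)=\int\!\!\int_0^\infty\P(R_1\vee R_2>r\mid t)\,dr\,H_T(dt).
\]
The Fr\'echet inequalities give the two bounds. The conditionally comonotone and countermonotone couplings of $R_1$ and $R_2$ attain them for all $r$ at once.
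\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:inv}]
Write $\ell_S$ for the stable tail dependence function of $\X_S$, so that $\Gamma=\ell_S(1/\Z)$. The vector $\Z$ is distributed as the componentwise maximum of a Poisson process with intensity $\mu$, given in polar coordinates $x=ry$ by $r^{-2}dr\,H_S(dy)$. Almost surely, each coordinate of the maximum is attained by exactly one point. Let $N\le|S|$ be the number of points involved. The multivariate Mecke equation \cite[Theorem 4.4]{LP} gives
\[
\P(\Z\in dx,\ N=i)=e^{-\ell_S(1/x)}\mu_i(dx),\qquad x\in(0,\infty)^S.
\]
Here $\mu_i$ is the image, under the componentwise maximum, of $\mu^{\otimes i}/i!$ restricted to the tuples in which each point is the strict maximum in some coordinate. This restriction is scale invariant, so $\mu_i$ is homogeneous of order $-i$. Consequently
\[
\mu_i\{x:\ x/\|x\|\in E,\ \ell_S(1/x)\le t\}=t^i\eta_i(E)
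\]
for a finite measure $\eta_i$ on the open simplex. Since $\mu_1=\mu$, we have $\eta_1(dy)=H_S(dy)/\ell_S(1/y)$. Finally, $g=\ell_S(1/y)Q(\Gamma)$ with $y=\Z/\|\Z\|$. Hence
\[
\E[g\,\psi(z(\Z))]=\sum_{i=1}^{|S|}\int\psi(z(y))\,\ell_S(1/y)\,\eta_i(dy)\int Q(t)\,i\,t^{i-1}e^{-t}\,dt,
\]
and by \eqref{eq:Q} only the term $i=1$ remains.
\end{proof}

Three lemmas, proved in Section \ref{sec:aux}, control the truncation, the use of ranks and the sampling fluctuations. Extend $f_k^V$ to $\R_+^{S_k}\setminus\{0\}$ as a function constant on rays, and put
\[
J(V)=\sum_k\big\{H_k(f_k^V)-D|S_k|\big\}.
\]

\begin{lemma}\label{le:trunc}
For all $V\in\cV$ and $y\in\R_+^d$, we have $0\le f_k^V\le2D$ and
\begin{equation}\label{eq:feas}
\sum_k\|y_{S_k}\|\big\{f_k^V(y_{S_k})-D\big\}\le\sigma c_\w(y).
\end{equation}
For every extreme value copula,
\[
\Lambda_\sigma(\w)-2D\sum_kH_k(\rho>B/2)\le\sup_{V\in\cV}J(V)\le\Lambda_\sigma(\w).
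\]
If $s=1$, the Lipschitz constant of $f_k^V$ on $\R^{|S_k|-1}$ is $\lesssim1$.
\end{lemma}

In the next two lemmas, $K$ is any $C^\infty$ kernel supported in $[-1,1]^{|S_k|-1}$, and $\bar p_k$ is the conditional expectation of $\hat p_k$ given the first $n$ rows. In $K_h*H_k$, only the restriction of $H_k$ to the open simplex is used. Let $\cF$ be the set of Borel functions on $\R^{|S_k|-1}$ that are bounded by $1$ and vanish on $\{\rho>B\}$.

\begin{lemma}\label{le:rank}
Let $\mathcal B_n(f)=\int f\,(\bar p_k-K_h*H_k)$ for $f\in\cF$. The following hold for every extreme value copula.
\begin{enumerate}[label=(\alph*)]
\item The supremum of $|\mathcal B_n(f)|$ over $1$-Lipschitz $f\in\cF$ has expectation $\lesssim n^{-1/2}$.
\item We have $\mathcal B_n=\mathcal L_n+\mathcal R_n$, where $\mathcal L_n(f)$ is the average of $n$ independent centred variables of absolute value $\lesssim1/h$, and $\E\sup_{\cF}|\mathcal R_n|\lesssim n^{-1/2}+(nh^2)^{-1}$.
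\item If moreover $H_k$ has a density with $\|p_k\|_{1,1}\le M$, then $\E\sup_{\cF}|\mathcal L_n|\lesssim(nh)^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:entropy}
For every extreme value copula and each $f\in\cF$, we have $\E|\int f(\hat p_k-\bar p_k)|\lesssim n^{-1/2}$. Moreover
\[
\E\sup_{V,\w,\sigma}\Big|\int f_k^V(\hat p_k-\bar p_k)\Big|\lesssim(nh^{s-1})^{-1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Write
\[
\hat p_k-H_k=(\hat p_k-\bar p_k)+(\bar p_k-K_h*H_k)+(K_h*H_k-H_k)
\]
and integrate against $f_k^V$. By Lemma \ref{le:entropy}, the first term contributes $\lesssim(nh^{s-1})^{-1/2}=n^{-\gamma}$.

Suppose $s\ge2$. Then $h\ge n^{-1/3}$, so $(nh^2)^{-1}\le(nh)^{-1/2}\le n^{-\gamma}$. By Lemma \ref{le:rank}(b) and (c), the second term contributes $\lesssim n^{-\gamma}$. Taylor's formula gives $\|K_h*p_k-p_k\|_{L^1}\le CMh^\beta=CMn^{-\gamma}$, which bounds the third.

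Suppose $s=1$. Then $h=n^{-1/2}$ and $f_k^V$ is Lipschitz. The second term contributes $\lesssim n^{-1/2}$ by Lemma \ref{le:rank}(a), and the third contributes $\lesssim h$.

In both cases,
\begin{equation}\label{eq:unif}
\E\sup_{V,\w,\sigma}|\hat J(V)-J(V)|\lesssim n^{-\gamma}.
\end{equation}
Together with Lemma \ref{le:trunc}, this yields
\[
\E\,\mathcal E_n\le CB^{C'}n^{-\gamma}+4D\sum_kH_k(\rho>B/2).
\]
In case (i) the last term vanishes. In case (ii), Markov's inequality bounds it by a constant times $n^{\eta(m-\kappa)}$. It suffices to take $\eta\le\varepsilon/C'$ and $\kappa\ge m+1/(2\eta)$. We take for $C'$ the largest exponent of $B$ that occurs in this appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
\emph{Step 1: a family of laws.} Choose $k$ with $|T_k|=s$ and write $T=T_k$. Pick $j_0\in T$, $j_1\in S_k\setminus T$ and $j_2\in S_{k+1}\setminus T$. By \eqref{eq:sep}, the stations outside $T$ split into \emph{early} ones, seen only in epochs up to $k$, and \emph{late} ones, seen only afterwards. Fix the following $C^\infty$ functions with compact support:
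\begin{itemize}
\item a probability density $\pi_T$ on $\R^{s-1}$, positive and constant on $[0,1/4]^{s-1}$, under which each $e^{z_j}$ has mean one;
\item a probability density $\pi_0$ with mean one, supported in $(0,3/4)\cup(4/3,\infty)$;
\item a function $\pi_1\not\equiv0$ supported in $(4/3,\infty)$, with $|\pi_1|\le\pi_0/2$ and $\int\pi_1=\int r\pi_1(r)\,dr=0$.
\end{itemize}
Let $\omega$ be a smooth function supported in $[0,1/4]^{s-1}$ with $|\omega|\le1$. If $s=1$, there is no variable $z$ and $\omega$ is a number.

Define $\mathbf Y$ as follows. Put $Y_{j_0}=1$, and let $z=(\log Y_j)_{j\in T\setminus\{j_0\}}$ have density $\pi_T$. Given $z$, let $Y_{j_1}$ and $Y_{j_2}$ be independent, with densities $\pi_0+\omega(z)\pi_1$ and $\pi_0$. Put $Y_j=\xi_j(1+Y_{j_1})/2$ for the other early stations, and $Y_j=\xi_j(1+Y_{j_2})/2$ for the other late ones. The $\xi_j$ are independent of each other and of the rest, with mean one and a fixed smooth density supported in $[0.9,1.1]$.

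All $Y_j$ have mean one and lie in a fixed compact subset of $(0,\infty)$. The density $p_i$ of epoch $i$ is obtained from the joint density of $(\log Y_j)_{j\ne j_0}$ by multiplying by $\|\mathbf Y_{S_i}\|$ and pushing forward under a linear surjection. So the law belongs to $\cP(\beta,\infty,M_0)$ whenever the derivatives of $\omega$ up to order $\beta$ are bounded by a fixed constant.

\emph{Step 2: the value of $\theta^-$.} The bound $\theta^-$ is at least the corresponding bound for the two sets $T\cup\{j_1\}$ and $T\cup\{j_2\}$. In fact they are equal. Take the optimal coupling of $Y_{j_1}$ and $Y_{j_2}$ given $z$, and define the other coordinates by the formulas above. This preserves every $H_i$. Since $1.1\times7/8<1$, none of the added coordinates exceeds $\max(1,Y_{j_1},Y_{j_2})$.

Let $\bar\pi_1(r)=\int_r^\infty\pi_1$. This function vanishes for $r\le4/3$ and has integral zero. On the support of $\omega$ we have $\max_{j\in T}Y_j\le e^{1/4}<4/3$. Proposition \ref{pr:two} therefore gives
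\begin{equation}\label{eq:value}
\theta^-(\omega)=\theta^-(0)+\int\!\!\int\{\omega(z)\bar\pi_1(r)\}_+\,dr\,\pi_T(z)\,dz=\theta^-(0)+\frac12\int|\bar\pi_1|\cdot\int|\omega|\,\pi_T.
\end{equation}

\emph{Step 3: reduction to a Poisson sample.} A row with unit Fr\'echet margins can be generated as $\max_i\mathbf Y^{(i)}/E_i$, where the $\mathbf Y^{(i)}$ are independent copies of $\mathbf Y$ and $E_1<E_2<\cdots$ is an independent unit Poisson process. Only the indices with $E_i\le CE_1$ matter. Their number has finite mean, and its law does not depend on $\omega$. So, outside an event of probability $o(1)$ uniformly in $\omega$, all the data can be produced from a Poisson sample of pairs $(z,Y_{j_1})$ of mean size $C_1n$, by a randomisation that does not depend on $\omega$. It suffices to bound total variation distances for that sample. Its likelihood ratios $\mathsf L_\omega$ with respect to $\omega=0$ satisfy
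\begin{equation}\label{eq:lr}
\E_0[\mathsf L_\omega\mathsf L_{\omega'}]=\exp\Big\{C_2n\int\omega\omega'\pi_T\Big\},\qquad C_2=C_1\int\pi_1^2/\pi_0.
\end{equation}
If $s=1$, compare $\omega=0$ with $\omega=cn^{-1/2}$ for a small constant $c$. By \eqref{eq:value} and \eqref{eq:lr}, Le Cam's two-point argument gives the claim.

\emph{Step 4: the case $s\ge2$.} Divide $[0,1/4]^{s-1}$ into $N$ equal cubes, with side $h$ and lower corners $z_i$. Fix a smooth nonzero function $\omega_0$ with values in $[0,1]$ and support in $(0,1)^{s-1}$. Take
\[
\omega(z)=\epsilon\sum_{i=1}^N\vartheta_i\,\omega_0\big((z-z_i)/h\big),\qquad\vartheta_i\in[-1,1].
\]
By \eqref{eq:value}, $\theta^-(\omega)=\theta^-(0)+c_1\epsilon N^{-1}\sum_i|\vartheta_i|$ with $c_1>0$ fixed. The Poisson samples in different cubes are independent. Within one cube, \eqref{eq:lr} becomes $\E_0[\mathsf L_\vartheta\mathsf L_{\vartheta'}]=e^{\lambda\vartheta\vartheta'}$, where $\lambda=C_3n\epsilon^2/N$.

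Let $\epsilon=h^\beta$, and choose $h$ of order $n^{-1/(2\beta+s-1)}$ such that $\lambda\le1$. For every even $L$, there are probability measures $\Pi_0$ and $\Pi_1$ on $[-1,1]$ whose moments agree up to order $L$ and whose first absolute moments differ by at least $c/L$. This is \cite[Lemma 1]{CL}, combined with Bernstein's theorem on the polynomial approximation of $|x|$. Take $L=2\lceil\log n\rceil$, and draw the $\vartheta_i$ independently from $\Pi_0$ or from $\Pi_1$. In each cube,
\[
\E_0\Big(\int\mathsf L_\vartheta\,d(\Pi_1-\Pi_0)\Big)^2=\sum_{l>L}\frac{\lambda^l}{l!}\Big(\int\vartheta^l\,d(\Pi_1-\Pi_0)\Big)^2\le\frac{8}{(L+1)!}.
\]
The total variation distance between the two mixtures is thus at most $N\{8/(L+1)!\}^{1/2}$, which tends to zero. The prior means of $\theta^-$ differ by at least $cc_1\epsilon/L$. Its prior standard deviations are at most $c_1\epsilon N^{-1/2}=o(\epsilon/L)$. An estimator with maximal risk below a small multiple of $\epsilon/L$ would therefore distinguish the two mixtures, which is impossible. Since $\epsilon/L$ has order $n^{-\gamma}/\log n$, the bound follows.

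If Assumption \ref{as:class}.2 is dropped, take $\epsilon=1$ and $N\ge n^3$. Compare $\omega=0$ with independent uniform signs $\vartheta_i$. The values of $\theta^-$ differ by $c_1$, while the $\chi^2$ divergence is $(\cosh\lambda)^N-1\le e^{N\lambda^2/2}-1\to0$.
\end{proof}

The next proof evaluates an estimated dual variable on fresh data, as in \cite{JLS}. It avoids estimating a variance by taking a minimum over independent batches, as in \cite{KBW}.

\begin{proof}[Proof of Theorem \ref{th:ci}]
Choose $N$ with $(31/32)^N\le\alpha/2$. Split each sample into batches $0,\dots,N$ of $2n'$ rows, where $n'=\lfloor n/(N+1)\rfloor\ge1$. Fix $\sigma$. From batch $0$, with the bandwidth of Theorem \ref{th:upper} for sample size $n'$, select $\hat V$ maximising $\hat J$ to within $1/n$.

Let $b=n'^{-1/3}$, and let $\xi_1,\dots,\xi_d$ be independent with a smooth density supported in $[-1/2,1/2]$. In epoch $k$, let $K^+$ be the density of $z(e^{\xi_{S_k}})$. Let $\hat J_i^+$ be the criterion $\hat J$ computed from batch $i$ with kernel $K^+$ and bandwidth $b$. Put
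\[
J^+(V)=\sum_k\Big\{\int f_k^V\,(K_b^+*H_k)-D|S_k|\Big\}.
\]
For a constant $C_0$ chosen below, define
\[
\underline\Lambda_\sigma=\min_{1\le i\le N}\hat J_i^+(\hat V)-C_0B^{C'}b,\qquad L_n=\underline\Lambda_{+1},\qquad U_n=-\underline\Lambda_{-1}.
\]

\emph{Coverage.} For $y\in\Delta^{d-1}$, apply \eqref{eq:feas} to $y'=(y_je^{b\xi_j})_j$. Replacing $\|y'_{S_k}\|$ by $\|y_{S_k}\|$, and $c_\w(y')$ by $c_\w(y)$, causes an error $\lesssim b$. Now integrate over $\xi$ and over an optimal $G\in\cG$. For every copula and every $V$, we obtain
\begin{equation}\label{eq:valid}
J^+(V)-\Lambda_\sigma(\w)\lesssim b.
\end{equation}
Condition on batch $0$. By Lemma \ref{le:rank}(b) and the first part of Lemma \ref{le:entropy},
\[
\hat J_i^+(\hat V)-J^+(\hat V)=\Sigma_i+R_i,
\]
where $\E|R_i|\lesssim b$ and $\Sigma_i$ is a sum of independent centred variables bounded by some $b'\lesssim(n'b)^{-1}\le b$.

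We claim that $\P(\Sigma_i\le2b')\ge1/16$. Let $v=\E\Sigma_i^2$. If $v\le b'^2$, this follows from Chebyshev's inequality. Otherwise $\E\Sigma_i^4\le3v^2+b'^2v\le4v^2$, and H\"older's inequality gives $\E|\Sigma_i|\ge\sqrt v/2$. Since $\Sigma_i$ is centred,
\[
\sqrt v/4\le\E(\Sigma_i)_-\le\{v\,\P(\Sigma_i<0)\}^{1/2},
\]
which proves the claim.

By the claim, \eqref{eq:valid} and Markov's inequality for $R_i$, we can choose $C_0$, independently of the law, such that $\hat J_i^+(\hat V)\le\Lambda_\sigma(\w)+C_0B^{C'}b$ with conditional probability at least $1/32$. The batches are independent, so $\P\{\underline\Lambda_\sigma>\Lambda_\sigma(\w)\}\le\alpha/2$.

\emph{Accuracy.} Under Assumption \ref{as:class}, \eqref{eq:unif} and Lemma \ref{le:trunc} bound $\E|J(\hat V)-\Lambda_\sigma(\w)|$ by the rate of Theorem \ref{th:upper}. Next, $|J^+(V)-J(V)|\lesssim b$ for all $V$. This follows from $\|p_k\|_{1,1}\le M$ if $s\ge2$, and from the Lipschitz property if $s=1$. Finally, $(n'b)^{-1/2}=(n'b^2)^{-1}=b$, so Lemmas \ref{le:rank} and \ref{le:entropy} give $\E|\hat J_i^+(\hat V)-J^+(\hat V)|\lesssim b$. Summing these errors completes the proof.
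\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:cons}]
Let $\delta_k$ be the supremum distance between the empirical and true distribution functions of the $k$th sample. The empirical distribution function of the scaled ranks is within $C(\delta_k+1/n)$ of the copula. A madogram is a bounded linear functional of the copula \cite{Marcon}, so the error of $\hat\nu_k$ has a bound of the same form. Kiefer's inequality \cite{Kiefer} states that $\P(\delta_k>x)\le Ce^{-nx^2}$, with $C$ depending only on the dimension. By the Borel--Cantelli lemma, almost surely $\cG\subset\hat\cG_n$ for all large $n$.

On this event, let $G_n\in\hat\cG_n$. The madogram of $(G_n)_{S_k}$ is eventually within $2n^{-1/2}\log n$ of that of $H_k$. By \eqref{eq:mado} and the uniqueness in \eqref{eq:spectral}, every weak limit point of $(G_n)$ lies in $\cG$. The conclusion follows because $(G,\w)\mapsto A_G(\w)$ is continuous on a compact set.
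\end{proof}

\subsection{Proofs of auxiliary results}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{le:trunc}]
Since $|V_k(t,r)|\le r$, we have $-2B^m\le\varphi_k^{V,B}\le c_k\le1$ on $\Delta_{S_k}$. Hence $0\le f_k^V\le2D$ and, on $\Delta_{S_k}$,
\begin{equation}\label{eq:sandwich}
\varphi_k^{V,B}-2D\,\mathbf 1_{\{\rho>B/2\}}\le f_k^V-D\le\varphi_k^{V,B}.
\end{equation}
To prove \eqref{eq:feas}, we may assume that $\|y\|=1$. Call $k$ \emph{good} if $\rho(y_{S_k})\le B$. Consecutive epochs overlap, so a good $k$ satisfies $\max y_{S_{k\pm1}}\ge\max y_{S_k}/B$.

If every epoch is good, then $r_{k-1}\le\max y\le B^m\|y_{S_k}\|$ for all $k$. The argument for \eqref{eq:tele} then applies to $\varphi_k^{V,B}$, and \eqref{eq:feas} follows from \eqref{eq:sandwich}. Otherwise, start from an epoch containing the largest coordinate of $y$, and let $k$ be a nearest epoch that is not good. Then $\|y_{S_k}\|\ge B^{-m}/d$ and $f_k^V(y_{S_k})=0$, so the $k$th term in \eqref{eq:feas} is at most $-m$. Every other term is at most $1$. The sum is thus at most $-1\le\sigma c_\w(y)$.

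Integrating \eqref{eq:feas} against $G\in\cG$ gives $J(V)\le\Lambda_\sigma(\w)$. The lower bound follows from \eqref{eq:sandwich}, from $\varphi_k^{V,B}\ge\varphi_k^V$ and from Theorem \ref{th:dual}.

If $s=1$, then $V_k(t,r)=tV_k(1,r/t)$ is $2r$-Lipschitz in $\log t$. On the open simplex, $\log y$ and $c_k(y)$ are Lipschitz in $z(y)$. So $\varphi_k^{V,B}$ is an infimum of functions with Lipschitz constant at most $CB^m$. The cutoff $\chi$ is also Lipschitz in $z$, with a constant independent of $B$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:rank}]
Write $S=S_k$. For $f\in\cF$ put $\psi(z)=\int f(v)K_h(v-z)\,dv$, so that
\[
\int f\hat p_k=\frac1n\sum_{i=1}^n\hat g_i\,\psi(z(\hat\Z_i)).
\]
The function $\psi$ vanishes where $\rho>8B$. Its derivatives of order $l\le2$ are bounded by $Ch^{-l}$, and it is $C$-Lipschitz if $f$ is $1$-Lipschitz.

If $\hat g_i\ne0$, then $e^{-2}\le\hat F_k(\X_i)\le e^{-1}$. By the Fr\'echet inequalities, $\hat Z_{i,j}\ge1/2$ for all $j$, and $\hat Z_{i,j}\le2d$ for some $j$. Consequently
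\begin{equation}\label{eq:bounded}
\hat g_i\ne0\ \text{ and }\ \rho(\hat\Z_i)\le8B\quad\Longrightarrow\quad\hat\Z_i\in[1/2,16dB]^S\ \text{ and }\ |\hat g_i|\le CB.
\end{equation}
The same holds for $g$ and $\Z$. Let $\E'$ denote expectation over a new row, with the first $n$ rows fixed. By Proposition \ref{pr:inv},
\[
\mathcal B_n(f)=\E'\big[\hat g\,\psi(z(\hat\Z))-g\,\psi(z(\Z))\big].
\]
Let $\delta=\sup|\hat F_k-F_S|$. It also bounds the errors of the margins, and $\E\delta^2\le C/n$. For a small constant $c$, the event $\{\delta>c/B\}$ has probability $\lesssim1/n$. By \eqref{eq:bounded}, and by the bound on $\mathcal L_n$ below, its contribution to (a) and (b) is within the stated bounds. We thus assume $\delta\le c/B$ when proving these two parts.

By the argument for \eqref{eq:bounded}, the products $\hat g\psi(z(\hat\Z))$, $g\psi(z(\hat\Z))$ and $g\psi(z(\Z))$ then all vanish unless $\Z\in[1/4,32dB]^S$. Put $x=\log\Z$. Let $\zeta(x)\in[0,1]$ be a $1$-Lipschitz cutoff, equal to $1$ when $\Z$ lies in this cube and to $0$ at distance $1$ from that set. Let $\lambda$ be the law of $x$ multiplied by $g\zeta$. It is a nonrandom signed measure, with total variation norm $\lesssim1$.

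Let $\hat G_j$ be the empirical distribution function of the variables $F_j(X_j)$ in the first $n$ rows. Define
\[
e_j(t)=\frac{\hat G_j(u)-u}{-u\log u},\qquad u=\exp(-e^{-t}).
\]
On the support of $\zeta$, Taylor's formula gives
\[
|\hat g-g|\lesssim\delta,\qquad|e_j(x_j)|\lesssim\delta,\qquad|\log\hat Z_j-x_j-e_j(x_j)|\lesssim\delta^2.
\]
Replacing $\hat g$ by $g$ thus changes $\mathcal B_n(f)$ by $\lesssim\delta$, and (a) follows from the Lipschitz property of $\psi$.

For (b), write $\Psi(x)=\psi(z(e^x))$ and set
\[
\mathcal L_n(f)=\sum_{j\in S}\int\partial_j\Psi(x)\,e_j(x_j)\,\lambda(dx).
\]
This is an average of $n$ independent centred variables of absolute value $\lesssim1/h$. A second-order expansion of $\Psi$ gives $|\mathcal B_n(f)-\mathcal L_n(f)|\lesssim\delta+\delta^2/h^2$, which proves (b).

For (c), note that $\partial_j\Psi(x)=\int f(z(e^x)+v)\,k_j(v)\,dv$, where $k_j$ is a linear combination of the first derivatives of $K_h$. Thus $k_j$ is supported in $[-h,h]^{|S|-1}$, with $\int k_j=0$ and $\int|k_j|\le C/h$. Let $\tau_v$ denote translation of $\R^S$ by $v$, completed by zero at the reference index. Since $\int k_j=0$,
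\begin{equation}\label{eq:transl}
\sup_{f\in\cF}|\mathcal L_n(f)|\le\sum_j\int|k_j(v)|\;\|\tau_v(e_j\lambda)-e_j\lambda\|_{\rm TV}\,dv.
\end{equation}
For $t$ and $t'$ within distance $1$ of the range of $x_j$ on the support of $\zeta$, binomial variances give
\begin{equation}\label{eq:incr}
\E|e_j(t)|\lesssim n^{-1/2},\qquad\E|e_j(t)-e_j(t')|\lesssim(h/n)^{1/2}\quad\text{if }|t-t'|\le h.
\end{equation}

We next check that $\|\tau_v\lambda-\lambda\|_{\rm TV}\lesssim h$. As a function of $x$, the weight $g\zeta$ is bounded and Lipschitz with constants $\lesssim1$. This weight and its translates vanish unless $\min_jZ_j\ge1/6$. On that event, $\Z$ is the maximum of the Poisson points of norm at least $1/6$, and the event itself is determined by these points. In logarithmic coordinates their intensity $\mu$ has density $p_k(z(e^x))/\|e^x\|$. The gradient of this density has $L^1$ norm at most $CM$ on $\{\|e^x\|\ge1/20\}$. Hence $\mu$ and $\tau_v\mu$ differ by at most $CMh$ in total variation on $\{\|e^x\|\ge1/6\}$. Two Poisson processes can be coupled so that they differ with probability at most the total variation norm of the difference of their intensities. This gives the required bound.

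Combining it with \eqref{eq:incr}, we get $\E\|\tau_v(e_j\lambda)-e_j\lambda\|_{\rm TV}\lesssim(h/n)^{1/2}$. Then (c) follows from \eqref{eq:transl}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:entropy}]
Condition on the first $n$ rows. The first assertion follows from \eqref{eq:bounded}, since the remaining rows are independent.

For the second, put $q=|S_k|-1$. We write the smoothed function as an average over shifted lattices:
\[
\int f_k^V(v)K_h(v-z)\,dv=\int_{[0,1)^q}\psi_u^V(z)\,du,\qquad
\psi_u^V(z)=\sum_{i\in\mathbb Z^q}K(i+u-z/h)\,f_k^V\big(h(i+u)\big).
\]
It suffices to bound, for each fixed $u$, the empirical process indexed by the functions $\hat g\,\psi_u^V(z(\hat\Z))$. The sum has at most $3^q$ nonzero terms and vanishes where $\rho>8B$. By \eqref{eq:bounded}, these functions are $\lesssim1$ in absolute value. For the same reason, changing the lattice values of $f_k^V$ by at most $\epsilon$ changes them by $\lesssim\epsilon$.

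Consider the points $y\in\Delta_{S_k}$ with $z(y)\in h(\mathbb Z^q+u)$ and $\rho(y)\le B$. Let $T$ be $T_{k-1}$ or $T_k$, whichever of these exist. The direction $t=y_T/\|y_T\|$ is determined by $|T|-1$ log-ratios. Each of them lies in a fixed translate of $h\mathbb Z$ and in $[-\log B,\log B]$. So $t$ takes $\lesssim h^{1-s}$ values. Moreover $\|y_T\|\ge1/(dB)$, and homogeneity gives
\[
V_l(y_T,r)=\|y_T\|\,V_l\big(t,r/\|y_T\|\big),\qquad l\in\{k-1,k\},\quad T=T_l.
\]
The lattice values of $f_k^V$ therefore depend on $V$ only through $\lesssim h^{1-s}$ functions $V_l(t,\cdot)$ on $[0,dB^{m+1}]$, each $1$-Lipschitz and zero at the origin. The dependence is $2$-Lipschitz for the supremum norm. These values are also $1$-Lipschitz in $\w$.

The $1$-Lipschitz functions on $[0,R]$ that vanish at the origin have $\epsilon$-entropy at most $CR/\epsilon$ in supremum norm. Hence the $\epsilon$-entropy of our class is $\lesssim h^{1-s}/\epsilon$. The square root of this bound is integrable at zero. Symmetrisation and Dudley's entropy bound \cite[Lemma 2.3.1 and Corollary 2.2.8]{VW} then show that the expected supremum is $\lesssim(h^{1-s}/n)^{1/2}$.
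\end{proof}

\begin{thebibliography}{99}
\bibitem{ABA} Altschuler, J. M. and Boix-Adser\`a, E. (2023). Polynomial-time algorithms for multimarginal optimal transport problems with structure. \emph{Math. Program.} 199.
\bibitem{BDLT} Boulin, A., Di Bernardino, E., Lalo\"e, T. and Toulemonde, G. (2021). Non-parametric estimator of a multivariate madogram for missing-data and extreme value framework. arXiv:2112.13575.
\bibitem{CL} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.
\bibitem{DEM} Dombry, C. and \'Eyi-Minko, F. (2013). Regular conditional distributions of continuous max-infinitely divisible random fields. \emph{Electron. J. Probab.} 18.
\bibitem{EP} Embrechts, P. and Puccetti, G. (2010). Bounds for the sum of dependent risks having overlapping marginals. \emph{J. Multivariate Anal.} 101.
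\bibitem{EH} Engelke, S. and Hitz, A. S. (2020). Graphical models for extremes. \emph{J. R. Stat. Soc. B} 82.
\bibitem{GKR} Ghoudi, K., Khoudraji, A. and Rivest, L.-P. (1998). Propri\'et\'es statistiques des copules de valeurs extr\^emes bidimensionnelles. \emph{Canad. J. Statist.} 26.
\bibitem{HES} Hentschel, M., Engelke, S. and Segers, J. (2025). Statistical inference for H\"usler--Reiss graphical models through matrix completions. \emph{J. Amer. Statist. Assoc.} 120.
\bibitem{HSM} Hundrieser, S., Staudt, T. and Munk, A. (2024). Empirical optimal transport between different measures adapts to lower complexity. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 60.
\bibitem{HRBS} \emph{H\"usler--Reiss meet Black--Scholes}. Preprint, arXiv:2612.44673.
\bibitem{JLS} Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
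\bibitem{Kiefer} Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. \emph{Pacific J. Math.} 11.
\bibitem{KBW} Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. B} 86.
\bibitem{LP} Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\bibitem{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\bibitem{Marcon} Marcon, G., Padoan, S. A., Naveau, P., Muliere, P. and Segers, J. (2017). Multivariate nonparametric estimation of the Pickands dependence function using Bernstein polynomials. \emph{J. Statist. Plann. Inference} 183.
\bibitem{Naveau} Naveau, P., Guillou, A., Cooley, D. and Diebolt, J. (2009). Modelling pairwise dependence of maxima in space. \emph{Biometrika} 96.
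\bibitem{RM} Ridder, G. and Moffitt, R. (2007). The econometrics of data combination. In \emph{Handbook of Econometrics}, vol. 6B. Elsevier.
\bibitem{Rusch} R\"uschendorf, L. (1991). Bounds for distributions with multivariate marginals. In \emph{Stochastic Orders and Decision under Risk}, IMS Lecture Notes 19.
\bibitem{Pairwise} \emph{Same pairwise distributions, different portfolio tail risk: bounding expected shortfall and valuing complete observations under log-concavity}. Preprint, arXiv:2612.45625.
\bibitem{ST} Schlather, M. and Tawn, J. (2002). Inequalities for the extremal coefficients of multivariate extreme value distributions. \emph{Extremes} 5.
\bibitem{Segers} Segers, J. (2015). Hybrid copula estimators. \emph{J. Statist. Plann. Inference} 160.
\bibitem{SS} Strokorb, K. and Schlather, M. (2015). An exceptional max-stable process fully parameterized by its extremal coefficients. \emph{Bernoulli} 21.
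\bibitem{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{YSC} Yuen, R., Stoev, S. and Cooley, D. (2020). Distributionally robust inference for extreme Value-at-Risk. \emph{Insurance Math. Econom.} 92.
\end{thebibliography}

\end{document}
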